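\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem*{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bw}{\boldsymbol{\omega}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\be}{\boldsymbol{e}_1}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title[Generalized Whittle--Mat\'ern covariance]{Asymptotics of the generalized Whittle--Mat\'ern covariance by half-period differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns the generalized Whittle--Mat\'ern covariance, the inverse Fourier transform on $\R^n$ of $(|\bw|^{2\alpha}+\lambda^2)^{-\gamma}$, where $0<\alpha\le1$ and $\gamma,\lambda>0$. Lim and Teo found its complete expansion at large lag and, for $\alpha\gamma>n/2$, the leading behavior of its variogram at small lag. We give a short real-variable proof of these results. Repeatedly shifting the Fourier integral by half a period shows that $|\bt|^n$ times the covariance is a smooth function of $|\bt|^{-2\alpha}$ down to zero. For $\alpha<1$ the large-lag expansion is the Taylor series of this function, with a remainder bound uniform in $\alpha$. The proof needs no theory of Bessel functions, contour integration, Mellin inversion or smooth cutoffs.
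\end{abstract}

\maketitle

\section{Introduction}

Spatial data in geostatistics, hydrology and meteorology are commonly described by Gaussian random fields with covariance in the family of Whittle \cite{Wh} and Mat\'ern \cite{Ma}. This family has adjustable smoothness \cite{MS}, but its correlations always decay exponentially. Lim and Teo \cite{LT} introduced the generalized Whittle--Mat\'ern (GWM) field, whose spectral density is proportional to $(|\bw|^{2\alpha}+\lambda^2)^{-\gamma}$, and fitted it to wind speed records. Their main mathematical result describes the covariance at both ends. At large lag it has a complete expansion in the powers $|\bt|^{-2\alpha j-n}$, $j\geq 1$, if $0<\alpha<1$, and an exponentially small expansion if $\alpha=1$. At small lag the variogram is asymptotic to an explicit multiple of $|\bt|^{2H}$, $|\bt|^2\log(1/|\bt|)$ or $|\bt|^2$, according as $H=\alpha\gamma-n/2>0$ is less than, equal to or greater than one.

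The same Fourier transform occurs as a generalized Linnik density and as the spectral density of the generalized Cauchy model. The cases $n=1$ or $\gamma=1$ were analyzed by contour integration in \cite{KOH,Os,EO}. The general large-lag expansion in \cite{LT} rests on an integral representation from \cite{LT1}. To obtain it, one reduces the Fourier integral to a Bessel transform, passes to a Hankel function and rotates the contour. A tabulated integral and a residue calculation then extend it to all $\gamma$. The coefficients come from the moments of the Macdonald function, and the remainder is estimated in \cite{LT2}.

Three other routes are available. Mellin--Barnes integrals \cite{LT2,FPBK} require Mellin inversion and estimates of gamma functions on vertical lines; in return they give higher terms at the origin, which are considered neither in \cite{LT} nor here. The method of generalized functions \cite{Li}, recently applied to the generalized Cauchy model by Castruccio \cite[Section S6]{Ca}, isolates the singularity with a cutoff, quotes the distributional transform of a power, and estimates the remaining pieces. Finally, the covariance is a gamma mixture of stable densities \cite[Section 2]{LT2}. This transfers the problem to the tails of those densities, whose leading term has a short proof due to Bendikov \cite{Be}.

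In this paper we work with the original Fourier integral. It is unchanged when its amplitude is replaced by half the difference of two translates half a period apart. After enough repetitions, the rescaled integral can be differentiated with respect to $|\bt|^{-2\alpha}$ under the integral sign. One pointwise bound then gives the expansion and its remainder, and the coefficients are ordinary gamma integrals.

The individual devices are classical. The half-period shift comes from a standard proof of the Riemann--Lebesgue lemma \cite[Chapter II]{Zy}. Its iteration is Euler's transformation, which Longman \cite{Lo} used to compute oscillatory integrals numerically. Rescaling and then applying Taylor's theorem is what Lim and Teo do with their rotated integral. Writing powers as mixtures of Gaussians is the usual way to compute Riesz and Bessel kernels \cite[Chapter V]{ES}. For $\alpha=1$ we use Laplace's method, and at small lag we use standard Abelian arguments (compare \cite[Chapter 2]{MS}) with the same three cases as \cite{LT}. For one-dimensional Fourier integrals over a finite interval, Sidi \cite{Si} has also derived expansions without cutoffs or Mellin transforms. Our contribution is the use of the iterated shift in place of the Bessel and contour representations of the GWM covariance.

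Section \ref{s2} fixes the notation. The asymptotic formulas are proved in Section \ref{s3} and collected in a theorem at its end. Section \ref{s4} recalls what they imply for the field. Two classical integrals are worked out in the appendix, so that the proof depends on none of the papers above.

\section{The Generalized Whittle--Mat\'ern Covariance}\label{s2}

Let $n\ge1$, $0<\alpha\le1$ and $\gamma,\lambda>0$. We write $r=|\bt|$ and $d\mu=(2\pi)^{-n}d^n\bw$, and use the same letter for a radial function of $\bw$ and for its profile in $\rho=|\bw|$. The GWM field $Y_{\alpha,\gamma}$ is the stationary solution of $[(-\Delta)^\alpha+\lambda^2]^{\gamma/2}Y=\eta$, with $\eta$ white noise. Its covariance is
\begin{equation}\label{cov}
C_{\alpha,\gamma}(\bt)=\int_{\R^n}e^{i\bw\cdot\bt}f(\bw)\,d\mu,
\qquad f(\bw)=(|\bw|^{2\alpha}+\lambda^2)^{-\gamma}.
\end{equation}
The integral converges absolutely when $\alpha\gamma>n/2$. Otherwise $Y_{\alpha,\gamma}$ is a generalized field and \eqref{cov} is a transform of tempered distributions. We shall see that it is still a continuous function away from the origin.

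Two elementary formulas will be used repeatedly. The first is the transform of the Gaussian $g_s(\bw)=e^{-s|\bw|^2}$, $s>0$:
\begin{equation}\label{gauss}
\int_{\R^n}e^{i\bw\cdot\bt}g_s(\bw)\,d\mu=(4\pi s)^{-n/2}e^{-r^2/(4s)}.
\end{equation}
The second is Euler's integral in the form of Cauchy and Saalsch\"utz: for $x>0$ and real $p\notin\{0,1,2,\dots\}$,
\begin{equation}\label{euler}
\Gamma(-p)\,x^p=\int_0^\infty\Bigl(e^{-sx}-\sum_{0\le l<p}\frac{(-sx)^l}{l!}\Bigr)\frac{ds}{s^{p+1}}.
\end{equation}
For $p<0$ the sum is empty and this is the definition of the gamma function. For $p>0$, one integration by parts reduces $p$ to $p-1$.

\section{Asymptotic Behavior of the Covariance and the Variogram}\label{s3}

We begin with large lags. Let $\be=(1,0,\dots,0)$ and
\[
DF(\bw)=\tfrac12\bigl[F(\bw)-F(\bw-\pi\be)\bigr].
\]
Fix an integer $N\ge1$, put $k=2N+n+1$, and define
\[
L(F)=\int_{\R^n}e^{i\omega_1}D^kF(\bw)\,d\mu
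\]
whenever $D^kF$ is integrable. Translation by $\pi\be$ changes the sign of $e^{i\omega_1}$, so
\begin{equation}\label{shift}
L(F)=\int_{\R^n}e^{i\omega_1}F(\bw)\,d\mu\qquad\text{if $F$ is integrable.}
\end{equation}
Hence, for $\alpha\gamma>n/2$, an orthogonal change of variable in \eqref{cov} followed by $\bw\mapsto\bw/r$ gives
\begin{equation}\label{rep}
C_{\alpha,\gamma}(\bt)=\lambda^{-2\gamma}r^{-n}L(F_\ep),\qquad
F_\ep(\bw)=(1+\ep|\bw|^{2\alpha})^{-\gamma},\quad \ep=\lambda^{-2}r^{-2\alpha}.
\end{equation}

The advantage of \eqref{rep} is that it can be differentiated in $\ep$, even at $\ep=0$. We claim that
\begin{equation}\label{key}
|D^k\partial_\ep^jF_\ep(\bw)|\le M(1+|\bw|)^{-n-1}
\qquad(\ep\ge0,\ 0\le j\le N),
\end{equation}
where $M$ depends only on $n,\gamma,N$. Put $v=(1+\ep|\bw|^{2\alpha})^{-1}$ and $(\gamma)_j=\Gamma(\gamma+j)/\Gamma(\gamma)$. Then $0<v\le1$ and
\[
\partial_\ep^jF_\ep=(-1)^j(\gamma)_j\,|\bw|^{2\alpha j}v^{\gamma+j},
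\]
which proves \eqref{key} for $|\bw|\le2k\pi$. With $\theta=\omega_1/|\bw|$ and $\partial_1=\partial/\partial\omega_1$, we have
\[
\partial_1|\bw|=\theta,\qquad
\partial_1\theta=\frac{1-\theta^2}{|\bw|},\qquad
\partial_1v=-\frac{2\alpha\theta\,v(1-v)}{|\bw|}.
\]
Each derivative therefore lowers the power of $|\bw|$ by one, and by induction
\[
\partial_1^k\partial_\ep^jF_\ep=|\bw|^{2\alpha j-k}v^{\gamma+j}P_{j,k}(\theta,v,\alpha,\gamma)
\]
for a polynomial $P_{j,k}$. Since $\theta,v,\alpha$ lie in $[-1,1]$ and $2\alpha j-k\le-n-1$, this is $O(|\bw|^{-n-1})$ for $|\bw|\ge1$, uniformly in $\ep$ and $\alpha$. Now the fundamental theorem of calculus gives
\begin{equation}\label{ftc}
D^kF(\bw)=2^{-k}\int_{[0,\pi]^k}(\partial_1^kF)\bigl(\bw-(u_1+\dots+u_k)\be\bigr)\,d^ku
\end{equation}
for $F$ smooth near the segment from $\bw$ to $\bw-k\pi\be$. If $|\bw|>2k\pi$, every point of this segment has norm at least $|\bw|/2$, and \eqref{key} follows.

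By \eqref{key} and dominated convergence, $L(F_\ep)$ has $N$ bounded continuous derivatives on $0\le\ep<\infty$, namely $L(\partial_\ep^jF_\ep)$. Taylor's theorem yields
\begin{equation}\label{taylor}
L(F_\ep)=\sum_{j=0}^{N-1}\frac{(-1)^j(\gamma)_j}{j!}\,L(|\bw|^{2\alpha j})\,\ep^j+O(\ep^N)
\qquad(\ep\ge0).
\end{equation}

It remains to evaluate $L(|\bw|^{2p})$ for $0\le p<N$. The operator $D^k$ annihilates polynomials of degree less than $k$, so the value is zero when $p$ is an integer. For other $p$, apply $D^k$ to \eqref{euler} with $x=|\bw|^2$. The polynomial terms disappear, leaving
\[
\Gamma(-p)\,D^k|\bw|^{2p}=\int_0^\infty D^kg_s(\bw)\,\frac{ds}{s^{p+1}}.
\]
For $s\ge1$ we have $\|D^kg_s\|_{L^1}\le\|g_s\|_{L^1}=O(s^{-n/2})$. For $s\le1$, \eqref{ftc} and scaling give
\[
\|D^kg_s\|_{L^1}\le(\pi/2)^k\|\partial_1^kg_s\|_{L^1}=O(s^{(k-n)/2})=O(s^{N+1/2}).
\]
Thus Fubini's theorem applies, and \eqref{shift}, \eqref{gauss} and the substitution $u=1/(4s)$ give
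\[
\Gamma(-p)\,L(|\bw|^{2p})=\int_0^\infty(4\pi s)^{-n/2}e^{-1/(4s)}\frac{ds}{s^{p+1}}
=\frac{4^p\,\Gamma(p+\frac n2)}{\pi^{n/2}}.
\]
Using $1/\Gamma(-p)=-\Gamma(p+1)\sin(\pi p)/\pi$, we conclude from \eqref{rep} and \eqref{taylor} that
\begin{equation}\label{large}
C_{\alpha,\gamma}(\bt)=\sum_{j=1}^{N-1}a_j\,\lambda^{-2\gamma-2j}r^{-2\alpha j-n}
+O\bigl(\lambda^{-2\gamma-2N}r^{-2\alpha N-n}\bigr)
\end{equation}
for all $\bt\ne\mathbf0$, where the implied constant depends only on $n,\gamma,N$, and
\begin{equation}\label{coef}
a_j=\frac{(-1)^{j-1}}{j!}\frac{\Gamma(\gamma+j)}{\Gamma(\gamma)}\,
\frac{2^{2\alpha j}}{\pi^{\frac{n+2}2}}\,
\Gamma(\alpha j+1)\,\Gamma\Bigl(\alpha j+\frac n2\Bigr)\sin(\pi\alpha j).
\end{equation}
The arXiv text of \cite{LT} has $\lambda^{-2\gamma-j}$ in place of $\lambda^{-2\gamma-2j}$. This is a misprint, since by scaling $\lambda^{2\gamma}r^nC_{\alpha,\gamma}(\bt)$ depends on $\lambda$ and $r$ only through $\lambda^2r^{2\alpha}$.

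The assumption $\alpha\gamma>n/2$ was used only to obtain \eqref{rep}, and it can be dropped. For $\bh\ne\mathbf0$, let $D_{\bh}$ be defined like $D$ with $\bh$ in place of $\pi\be$. Then $D_{\bh}^kf$ is integrable, by \eqref{key} with $j=0$ and a change of variable. Its inverse transform $2^{-k}(1-e^{i\bh\cdot\bt})^kC_{\alpha,\gamma}$ is therefore a continuous function. Given $\bt_0\ne\mathbf0$, choose $\bh=\pi\bt_0/|\bt_0|^2$. The factor multiplying $C_{\alpha,\gamma}$ is smooth and equals one at $\bt_0$. So $C_{\alpha,\gamma}$ is a continuous function near $\bt_0$, with value $\int e^{i\bw\cdot\bt_0}D_{\bh}^kf\,d\mu$ at that point. After rescaling this is \eqref{rep}. Hence \eqref{large} holds for every $\gamma>0$.

\medskip
When $\alpha=1$ all the $a_j$ vanish, and a finer expansion is available. By \eqref{euler}, $f=\Gamma(\gamma)^{-1}\int_0^\infty s^{\gamma-1}e^{-\lambda^2s}g_s\,ds$, and so
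\[
C_{1,\gamma}(\bt)=\frac1{\Gamma(\gamma)}\int_0^\infty s^{\gamma-1}e^{-\lambda^2s}(4\pi s)^{-n/2}e^{-r^2/(4s)}\,ds.
\]
This is valid for every $\gamma>0$: by Fubini's theorem the right side is integrable in $\bt$ and has Fourier transform $f$. With $\nu=\gamma-n/2$ and $s=re^u/(2\lambda)$, it becomes
\[
C_{1,\gamma}(\bt)=\frac{1}{(4\pi)^{n/2}\Gamma(\gamma)}\Bigl(\frac r{2\lambda}\Bigr)^{\nu}\int_{\R}e^{-\lambda r\cosh u}\cosh(\nu u)\,du.
\]
Laplace's method (see the appendix) shows that, as $z\to\infty$,
\begin{equation}\label{lap}
\int_{\R}e^{-z\cosh u}\cosh(\nu u)\,du
=\sqrt{\frac{2\pi}z}\,e^{-z}\Biggl[\sum_{j=0}^{N-1}\frac{b_j}{j!\,(2z)^j}+O(z^{-N})\Biggr].
\end{equation}
Here $b_j=\prod_{l=1}^j\bigl(\nu^2-(l-\frac12)^2\bigr)$, which is the ratio $\Gamma(\nu+j+\frac12)/\Gamma(\nu-j+\frac12)$ appearing in \cite{LT}. Therefore, as $r\to\infty$,
\begin{equation}\label{exp}
C_{1,\gamma}(\bt)=\frac{2^{\frac{1-n}2-\gamma}\lambda^{\frac{n-1}2-\gamma}}{\pi^{\frac{n-1}2}\Gamma(\gamma)}\,
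r^{\gamma-\frac{n+1}2}e^{-\lambda r}
\Biggl[\sum_{j=0}^{N-1}\frac{b_j}{j!\,(2\lambda r)^j}+O(r^{-N})\Biggr].
\end{equation}

\medskip
We turn to small lags, and assume from now on that $H=\alpha\gamma-n/2>0$. For radial $\phi$ put
\[
V_r(\phi)=\int_{\R^n}2(1-\cos r\omega_1)\,\phi\,d\mu .
\]
The variogram $\sigma^2_{\alpha,\gamma}(\bt)=2[C_{\alpha,\gamma}(\mathbf0)-C_{\alpha,\gamma}(\bt)]$ equals $V_r(f)$. In polar coordinates,
\begin{equation}\label{polar}
\int\phi\,d\mu=n\kappa\int_0^\infty\phi\,\rho^{n-1}d\rho,\qquad
\int\omega_1^2\,\phi\,d\mu=\kappa\int_0^\infty\phi\,\rho^{n+1}d\rho,
\end{equation}
where $\kappa=\bigl[2^n\pi^{n/2}\Gamma(\frac{n+2}2)\bigr]^{-1}$. For $0<m<2\alpha\gamma$, the substitution $\rho^{2\alpha}=\lambda^2x$ gives the beta integral
\[
B_m:=\int_0^\infty f(\rho)\rho^{m-1}d\rho
=\frac{\lambda^{\frac m\alpha-2\gamma}}{2\alpha}\,
\frac{\Gamma(\frac m{2\alpha})\Gamma(\gamma-\frac m{2\alpha})}{\Gamma(\gamma)}.
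\]
In particular, the variance is $C_{\alpha,\gamma}(\mathbf0)=n\kappa B_n$. Since $0\le2(1-\cos x)\le x^2$, dominated convergence and \eqref{polar} show that
\begin{equation}\label{quad}
\lim_{r\to0}\frac{V_r(\phi)}{r^2}=\kappa\int_0^\infty\phi\,\rho^{n+1}d\rho
\end{equation}
whenever the last integral converges absolutely.

\medskip\noindent
\textbf{Case I.} Let $0<H<1$. For a pure power with $0<q<1$, formulas \eqref{gauss} and \eqref{euler} give (see the appendix)
\begin{equation}\label{power}
V_r(\rho^{-n-2q})=A_q\,r^{2q},\qquad
A_q=-\frac{\Gamma(-q)}{2^{2q+n-1}\pi^{n/2}\Gamma(q+\frac n2)}>0.
\end{equation}
Choose $0<\delta\le\alpha$ with $H+\delta<1$. Then
\[
0\le\rho^{-n-2H}-f(\rho)\le\rho^{-n-2H}\min\{1,\gamma\lambda^2\rho^{-2\alpha}\}
\le(\gamma\lambda^2)^{\delta/\alpha}\rho^{-n-2(H+\delta)}.
\]
As $V_r$ preserves inequalities, \eqref{power} with $q=H$ and $q=H+\delta$ gives
\begin{equation}\label{I}
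\sigma^2_{\alpha,\gamma}(\bt)=A_H\,r^{2H}+O(r^{2H+2\delta}).
\end{equation}

\medskip\noindent
\textbf{Case II.} Let $H>1$. Then \eqref{quad} applies to $f$ itself, so as $r\to0$,
\begin{equation}\label{II}
\sigma^2_{\alpha,\gamma}(\bt)=\kappa B_{n+2}\,r^2+o(r^2).
\end{equation}

\medskip\noindent
\textbf{Case III.} Let $H=1$, and put $f_0=\rho^{-n-2}\mathbf 1_{\rho>1}$. The difference $f-f_0$ is bounded and is $O(\rho^{-n-2-2\alpha})$ at infinity, so $r^{-2}V_r(f-f_0)$ has a finite limit by \eqref{quad}. For $r<1$, rescaling and \eqref{polar} give
\[
\frac{V_r(f_0)}{r^2}
=\int_{|\bw|>r}\frac{2(1-\cos\omega_1)-\omega_1^2\mathbf 1_{|\bw|<1}}{|\bw|^{n+2}}\,d\mu+\kappa\int_r^1\frac{d\rho}\rho .
\]
The numerator is bounded and is $O(|\bw|^4)$ at the origin, so the first integral also has a finite limit as $r\to0$. Hence, for some constant $c$,
\begin{equation}\label{III}
\sigma^2_{\alpha,\gamma}(\bt)=\kappa\,r^2\log\frac1r+c\,r^2+o(r^2).
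\end{equation}

We have now proved all the asymptotic formulas of \cite[Section 3]{LT}.

\begin{theorem}
Let $n\ge1$ and $N\ge1$ be integers, and let $0<\alpha\le1$ and $\gamma,\lambda>0$.
\begin{enumerate}
\item For all $\bt\ne\mathbf0$, the covariance satisfies \eqref{large}, with coefficients \eqref{coef} and an implied constant depending only on $n,\gamma,N$. If $\alpha<1$, then $a_1>0$ and $C_{\alpha,\gamma}(\bt)\sim a_1\lambda^{-2\gamma-2}|\bt|^{-2\alpha-n}$ as $|\bt|\to\infty$.
\item If $\alpha=1$, the covariance satisfies \eqref{exp} as $|\bt|\to\infty$.
\item If $H=\alpha\gamma-n/2>0$, the variance is $n\kappa B_n$. As $\bt\to\mathbf0$, the variogram satisfies \eqref{I} if $H<1$ (for every $\delta\in(0,\alpha]$ with $H+\delta<1$), \eqref{II} if $H>1$, and \eqref{III} if $H=1$.
\end{enumerate}
\end{theorem}

\section{Consequences for the Sample Paths}\label{s4}

Let $H>0$. The properties of $Y_{\alpha,\gamma}$ follow from the theorem as in \cite[Section 4]{LT}. We have no simplification of these deductions, and only indicate which formula each one uses.

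\subsection{Regularity and fractal dimension}
By \eqref{I}--\eqref{III}, the field is mean square continuous, and $\sigma^2_{\alpha,\gamma}(\bt)/r^2$ has a finite limit exactly when $H>1$. This is the condition for mean square differentiability. Moreover,
\[
\frac{\log\sigma_{\alpha,\gamma}(\bt)}{\log r}\longrightarrow\beta=\min\{H,1\}\qquad(r\to0),
\]
so the field has index $\beta$ in the sense of Adler \cite[Chapter 8]{Ad}. From this property and Adler's general theorems, Lim and Teo obtain the H\"older exponent $\beta$ and the graph dimension $n+1-\beta$.

\subsection{Local self-similarity}
For $H<1$, the power-type remainder in \eqref{I} is the condition of Kent and Wood \cite{KW} for local self-similarity of order $H$. Formula \eqref{I} also shows that the covariance of the Gaussian field $\boldsymbol u\mapsto s^{-H}[Y_{\alpha,\gamma}(\bt+s\boldsymbol u)-Y_{\alpha,\gamma}(\bt)]$ tends, as $s\to0^+$, to
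\[
\tfrac12A_H\bigl(|\boldsymbol u|^{2H}+|\boldsymbol u'|^{2H}-|\boldsymbol u-\boldsymbol u'|^{2H}\bigr).
\]
Its finite-dimensional distributions therefore converge to those of a multiple of the fractional Brownian field of index $H$.

\subsection{Short range dependence}
The covariance is bounded, and it is $O(r^{-2\alpha-n})$ by \eqref{large} with $N=1$. It is therefore integrable over $\R^n$.

\section{Concluding Remarks}

The algebraic expansion of the GWM covariance has been reduced to the identity \eqref{shift}, the bound \eqref{key}, Taylor's theorem and a gamma integral. The spectral density is never continued to complex frequencies. In the rotated integral of \cite{LT1}, a complex singularity approaches the contour as $\alpha\to1$, and the explicit remainder bound of \cite[Proposition 3.4]{LT2} contains the factor $(\sin\pi\alpha)^{-\gamma-N}$ in the present notation. We have not computed the constant in \eqref{large}, but it stays bounded in this limit. The proof of \eqref{large} also applies to any $\alpha>1$, provided one takes an integer $k\ge2\alpha N+n+1$ and allows the constant to depend on $\alpha$.

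\appendix
\section{Proofs of formulas \eqref{lap} and \eqref{power}}

\noindent 1. To prove \eqref{lap}, let $\nu$ be real and substitute $x=\sinh(u/2)$. The integral becomes
\[
2e^{-z}\int_{\R}e^{-2zx^2}y(x)\,dx,\qquad y(x)=\frac{\cosh\nu u}{\sqrt{1+x^2}}.
\]
The function $y$ is smooth, even and of at most polynomial growth, with $y(0)=1$. Since $d/du=\frac12\sqrt{1+x^2}\,d/dx$, the equation $(d/du)^2\cosh\nu u=\nu^2\cosh\nu u$ reads
\[
(1+x^2)y''+3xy'+y=4\nu^2y.
\]
The Taylor coefficients $y_j$ of $x^{2j}$ thus satisfy
\[
(2j+1)(2j+2)\,y_{j+1}=\bigl[4\nu^2-(2j+1)^2\bigr]y_j,
\]
so that $y_j=4^jb_j/(2j)!$. By Taylor's theorem and the growth of $y$, we have $y(x)=\sum_{j<N}y_jx^{2j}+O(x^{2N}e^{x^2})$ on the whole line. For $z\ge1$ the error contributes $O(z^{-N-1/2})$ to the integral over $x$, because $e^{x^2-2zx^2}\le e^{-zx^2}$. The Gaussian moments
\[
\int_{\R}e^{-2zx^2}x^{2j}\,dx=\sqrt{\frac\pi{2z}}\;\frac{(2j)!}{j!\,(8z)^j}
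\]
now give \eqref{lap}.

\medskip
\noindent 2. To prove \eqref{power}, write $\rho^{-n-2q}$ as a mixture of Gaussians by \eqref{euler} with $p=-q-n/2$. Tonelli's theorem, \eqref{gauss} and the substitution $u=1/(4s)$ give
\begin{align*}
V_r(\rho^{-n-2q})
&=\frac2{(4\pi)^{n/2}\Gamma(q+\frac n2)}\int_0^\infty s^{q-1}\bigl(1-e^{-r^2/(4s)}\bigr)\,ds\\
&=\frac1{2^{2q+n-1}\pi^{n/2}\Gamma(q+\frac n2)}\int_0^\infty\bigl(1-e^{-r^2u}\bigr)\frac{du}{u^{q+1}}.
\end{align*}
By \eqref{euler} with $p=q$, the last integral equals $-\Gamma(-q)r^{2q}$.

\end{document}
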